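# A Short Proof of the Equivalence Theorem for Model Reduction of Finite Length Unit Sample Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Megretski's equivalence theorem converts Hankel-type model reduction of a finite segment of a unit sample response into a quasi-convex problem for trigonometric polynomials. This note proves it by cutting the aliasing sum of a single Fourier series into two halves. The halves are the stable and anti-stable responses, and taking differences inverts the construction. The proof covers all orders and segment lengths, once one time index in the original statement is shifted by one. The shift is necessary: an example shows that the statement is false as printed. With the printed index, the equivalence is proved for denominators of full degree with no root at the origin, and also between all non-optimal points. The two infima always agree.

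**Key Words:** model reduction, aliasing, spectral factorization.

## 1 Introduction

This section recalls where the theorem comes from and explains how the present proof differs from the original one.

### Convex parameterizations in model reduction

Best H-Infinity approximation by a stable model of prescribed order is NP-hard when the order is part of the input [2]. Tractable substitutes change the error criterion. Maximal real part model reduction [3] and the quasi-convex method of Sou, Megretski and Daniel [4] work with frequency samples. They replace a stable denominator $q$ by the positive trigonometric polynomial $|q|^2$.

Megretski [1] carried this approach over to a finite list $h_0,\dots,h_n$ of time domain samples. The list is approximated by a stable response running forward from time $0$, plus an anti-stable response with mirrored poles running backward from the other end. Theorem 1 of [1] identifies this problem with rational approximation at the $(n+1)$-th roots of unity.

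### The original proof

The argument in [1], which is the only earlier proof known to me, has three parts:

1. Spectral factorization matches the denominators.
2. A state space computation shows that, at the roots of unity, truncating a stable response amounts to an invertible change of its numerator. A mirror statement is needed for the anti-stable response and is left implicit.
3. The two fractions are brought to a common denominator, and two polynomial equations are solved to separate them again.

### The aliasing argument

The proof below keeps the first part, which is the classical Fejér–Riesz factorization and is proved again here. The other two parts are replaced by the identity

$$\sum_{k\in\mathbf Z} g_{t+kN}=\sum_{k\ge0}g_{t+kN}+\sum_{k<0}g_{t+kN},\qquad N=n+1,$$

where $g$ is the sequence of Fourier coefficients of the rational approximant. The left side is the inverse discrete Fourier transform of the samples of the approximant. The two terms on the right turn out to be the required responses. No realization, truncation lemma, partial fraction expansion or polynomial equation for the numerators is needed. Repeated poles and poles at the origin require no separate treatment.

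The aliasing formula is classical, and so is the fact that aliasing preserves poles. In state space form it underlies the identification method of McKelvey, Akçay and Ljung [5], and a two-sided version is used for power spectra by Van Overschee, De Moor, Dehandschutter and Swevers [6]. The differences in (12) below are the time domain counterpart of the factor $I-A^{n+1}$ in [1]. The contribution here is to use the split aliasing sum as the definition of the whole correspondence between numerators.

## 2 Main Results

This section states the two problems and proves their equivalence. Its last subsection, on which the proof does not depend, deals with the conventions printed in [1].

### The model reduction problem

Fix integers $m\ge1$ and $n\ge0$, and put

$$N=n+1,\qquad \theta_i=2\pi i/N,\qquad z_i=e^{j\theta_i}\quad(i=0,\dots,n).$$

For a real sequence $y=y_{0:n}$ let

$$\tilde y(z)=\sum_{t=0}^n y_tz^{-t},\qquad \|y\|_{n,\infty}=\max_i|\tilde y(z_i)|.$$

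The sign of the exponent is immaterial. Reversing it leaves the norm unchanged and replaces $c$ by $-c$ in (5) below.

Given a real sequence $h=h_{0:n}$, the first problem is to minimize

$$E(p,q,r)=\|h-\hat h_{0:n}-v_{0:n}\|_{n,\infty}\tag{1}$$

over the set $\mathcal X^m_{pqr}$ of triples of real polynomials with $\deg p\le m$, $\deg q=m$, $\deg r<m$, and

$$q(z)\ne0\ \text{ for }|z|\ge1,\qquad q(1)=1.\tag{2}$$

With $q^*(z)=z^mq(1/z)$, the two responses are defined by

$$\frac{p(z)}{q(z)}=\sum_{t\ge0}\hat h_tz^{-t}\qquad(|z|\ge1),\tag{3}$$

$$\frac{r(z)}{q^*(z)}=\sum_{t\ge0}v_{n-t}z^{t}\qquad(|z|\le1).\tag{4}$$

In [1], formula (4) has $v_{n+1-t}$ in place of $v_{n-t}$. Also, $\deg q\le m$ is allowed in the statement there, although the proof takes $\deg q=m$. The last subsection shows that the first point needs correcting and that the second makes no difference.

### The equivalent quasi-convex problem

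Let $\mathcal X^m_{abc}$ consist of the triples of real trigonometric polynomials of degree at most $m$, with $a,b$ even, $c$ odd, $a>0$ everywhere and $a(0)=1$. The second problem is to minimize, over this set,

$$\hat E(a,b,c)=\max_i\left|\frac{b(\theta_i)+jc(\theta_i)}{a(\theta_i)}-\tilde h(z_i)\right|.\tag{5}$$

**Theorem 1** *For all $m\ge1$ and $n\ge0$, with $v$ indexed as in (4), there is a bijection $\tau_m:\mathcal X^m_{abc}\to\mathcal X^m_{pqr}$ such that $E(\tau_m(a,b,c))=\hat E(a,b,c)$ for every $h$ and every $(a,b,c)$.*

The sublevel sets of $\hat E$ are convex, as one sees on multiplying through by $a(\theta_i)$. This is how the theorem leads to convex optimization in [1].

### Proof of Theorem 1

*Denominators.* The relation

$$a(\theta)=|q(e^{j\theta})|^2\tag{6}$$

assigns an admissible $a$ to each admissible $q$. Conversely, write a given $a$, of degree $d\le m$, as $A(e^{j\theta})$, where $A(z)=A(1/z)$ is a real Laurent polynomial. The $2d$ nonzero roots of $A$ avoid the unit circle and are paired by $z\mapsto1/z$. Those inside the circle, $\alpha_1,\dots,\alpha_d$, are closed under conjugation. Relation (6) says that $A(z)=q(z)q(1/z)$, so the only candidate is

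$$q(z)=z^{m-d}\prod_{k=1}^d\frac{z-\alpha_k}{1-\alpha_k}.$$

It satisfies (6), because the polynomials $z^dA(z)$ and $z^dq(z)q(1/z)$ have the same roots and the same value at $1$. Thus (6) is a bijection between denominators.

Fix such a pair $a$ and $q=\sum_{l=0}^m q_lz^l$. Clearing denominators in (3), (4) and comparing coefficients shows that exponentially decaying real sequences $(\hat h_t)_{t\ge0}$ and $(v_t)_{t\le n}$ come from an admissible pair $(p,r)$ exactly when

$$\sum_l q_l\hat h_{t+l}=0\quad(t\ge1),\qquad \sum_l q_lv_{t-l}=0\quad(t\le n).\tag{7}$$

*Numerators.* Write $b(\theta)+jc(\theta)=w(e^{j\theta})$, where $w$ is a real Laurent polynomial with exponents in $[-m,m]$. On the unit circle, expand

$$G(z)=\frac{w(z)}{q(z)q(1/z)}=\sum_{t\in\mathbf Z}g_tz^{-t}.\tag{8}$$

The $g_t$ are real and decay exponentially. Both functions $q(z)G(z^{\pm1})=z^mw(z^{\pm1})/q^*(z)$ are analytic on the closed unit disc, so their expansions contain no negative powers of $z$. This means that

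$$\sum_l q_lg_{t+l}=0\quad(t\ge1),\qquad \sum_l q_lg_{t-l}=0\quad(t\le-1).\tag{9}$$

Now define

$$\hat h_t=\sum_{k\ge0}g_{t+kN}\quad(t\ge0),\qquad v_t=\sum_{k<0}g_{t+kN}\quad(t\le n).\tag{10}$$

These sequences decay exponentially, and summing (9) over the shifts in (10) gives (7). They therefore determine a pair $(p,r)$, depending linearly on $(b,c)$. Set $\tau_m(a,b,c)=(p,q,r)$.

*The costs agree.* Since $z_i^N=1$,

$$\sum_{t=0}^n(\hat h_t+v_t)z_i^{-t}=\sum_{t\in\mathbf Z}g_tz_i^{-t}=\frac{b(\theta_i)+jc(\theta_i)}{a(\theta_i)}.\tag{11}$$

Hence $E(p,q,r)=\hat E(a,b,c)$.

*The map is bijective.* Taking differences in (10) gives

$$g_t=\hat h_t-\hat h_{t+N}\quad(t\ge0),\qquad g_t=v_{t+N}-v_t\quad(t<0).\tag{12}$$

So $(p,r)$ determines $G$, and with it $(b,c)$. The linear map $(b,c)\mapsto(p,r)$ is thus an injection between two spaces of dimension $2m+1$, and is therefore onto. ∎

The correspondence can be computed without infinite sums. The coefficients of $w=AG$ involve only the $g_t$ with $|t|\le2m$, and (12) supplies these from finitely many terms of $\hat h$ and $v$. This yields the matrix of $(p,r)\mapsto(b,c)$. Evaluating $\tau_m$ then takes one spectral factorization and one linear system of size $2m+1$.

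### The conventions printed in [1]

First suppose that $\deg q=m-k$ with $k>0$. The expansions (3), (4) exist, so that $E$ is defined, only if $\deg p\le m-k$ and $z^k$ divides $r$. In that case, for every $\alpha\in(-1,1)$, the triple

$$\big(p(z)s(z),\ q(z)s(z),\ r(z)s(1/z)\big),\qquad s(z)=\left(\frac{z-\alpha}{1-\alpha}\right)^k,\tag{13}$$

belongs to $\mathcal X^m_{pqr}$ and represents the same two fractions. Thus any level set of $E$ that gains such a triple already has the cardinality of the continuum. A cost-preserving bijection therefore still exists when denominators of lower degree are admitted.

Next consider the printed form of (4):

$$\frac{r(z)}{q^*(z)}=\sum_{t\ge0}v_{n+1-t}z^t.\tag{4'}$$

Let $\mathcal X'$ be the set of triples of real polynomials with $\deg p\le m$, $\deg q\le m$, $\deg r<m$ that satisfy (2) and for which the expansions (3), (4') exist. Let $E'$ be the cost (1) computed from these expansions, and put $\gamma_*=\inf\hat E$.

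**Theorem 2** *Let $m\ge1$ and $n\ge0$.*

*(a) There is a cost-preserving bijection between the triples in $\mathcal X^m_{abc}$ with $\deg a=m$ and the triples in $\mathcal X'$ with $\deg q=m$ and $q(0)\ne0$.*

*(b) For every $h$, one has $\inf E'=\gamma_*$, and there is a cost-preserving bijection between $\{\hat E>\gamma_*\}$ and $\{E'>\gamma_*\}$.*

*(c) If $m=1$, $n\ge3$ and $h=(0,\dots,0,1)$, then $\hat E$ attains the value $0$ and $E'$ does not. In this case there is no cost-preserving bijection between $\mathcal X^m_{abc}$ and $\mathcal X'$.*

So the printed statement can fail only at the minimizers, and there it sometimes does.

**Proof.** (a) For $\deg q=m$, the sequences of the form (4') are those that satisfy the second recurrence in (7) for all $t\le n+1$. Dropping $v_{n+1}$, which does not enter the cost, leaves a sequence of the form (4). If $q_0\ne0$ this operation is bijective, because the equation for $t=n+1$ determines $v_{n+1}$ uniquely. The coefficient of $\cos m\theta$ in (6) is $2q_0q_m$, so $q_0\neq0$ exactly when $\deg a=m$. Now apply Theorem 1.

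(b) Raising the degree of $q$ by (13) if necessary, and then dropping $v_{n+1}$, shows that every value of $E'$ is a value of $E$. Hence $E'\ge\gamma_*$.

Given $\gamma>\gamma_*$, choose $(a,b,c)$ with $\hat E(a,b,c)<\gamma$. For all small $\varepsilon>0$, the denominator $a+\varepsilon(\cos m\theta-1)$ is admissible, has degree $m$, and keeps the cost below $\gamma$. Increasing the constant term of $b$ then brings the cost to exactly $\gamma$. By (a), both $\{\hat E=\gamma\}$ and $\{E'=\gamma\}$ have the cardinality of the continuum. Both claims follow.

(c) Since $\tilde h(z_i)=z_i^{-n}=z_i$, we have $\hat E(1,\cos,\sin)=0$. Suppose that $E'(p,q,r)=0$, so that $y=\hat h+v$ equals $h$ on $0,\dots,n$. By (13) we may assume that $q$ has degree one, with root $\alpha$. Then, for some constants $B,C$ and with $0^0=1$,

$$y_t=C\alpha^{t-1}+B\alpha^{n+1-t}\qquad(1\le t\le n).$$

It follows that $\alpha y_{n-2}-(1+\alpha^2)y_{n-1}+\alpha y_n=0$. Substituting $y=h$ gives $\alpha=0$. But then $y_n=0$, whereas $h_n=1$. ∎
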